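# POSTERIOR CONVERGENCE FOR HIGH DIMENSIONAL GENERALIZED LINEAR MODELS: HOW FAR CAN $\ell_1$-SUMMABILITY BE RELAXED?

Claude

*Autonomous unpublished manuscript*

Jiang [*Ann. Statist.* **35** (2007) 1487–1511] proved that Bayesian variable selection is consistent in generalized linear models with $\ell_1$-summable coefficients, and left open whether $\ell_k$-summability with $k>1$ suffices. We study this question for the five models of that paper. There are $K\approx n^\alpha$ bounded covariates, $\alpha\ge1$, with a well-conditioned second moment matrix. Convergence is in Hellinger distance, uniformly over such designs and over the unit $\ell_k$ ball, $1<k<2$. A prior may be arbitrary, but may not depend on the data or on the design.

Uniformly consistent estimators exist in all five models, and variable selection is consistent for normal, logistic and probit regression. For exponential regression, every prior is polynomially slower than a frequentist estimator. We find the best posterior rate up to logarithms, and show that no prior is consistent if $k>4/3$ and $\alpha>k/(2k-2)$. For Poisson regression, no prior is consistent if $\alpha\ge k/(2k-2)$, however close $k$ is to 1. Below this threshold, except at $\alpha=2/k$, we find the best posterior rate up to constants.

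**1. Introduction.** In a generalized linear model (GLM), the density of a response $y$ depends on covariates $x=(x_1,\ldots,x_K)^T$ through $x^T\beta$. Jiang [12] studied Bayesian variable selection (BVS) when $K$ is much larger than the sample size $n$. For bounded covariates and absolutely summable true coefficients $\beta_j^*$, he showed that the posterior concentrates on densities close to the true one. His theory covers normal, logistic, probit, exponential and Poisson regression, and no coefficient has to be zero.

Section 9 of [12] records a question of an Associate Editor: can $\ell_1$-summability be weakened to $\ell_k$-summability for some $k>1$? Jiang indicated a positive answer for normal regression when $Exx^T$ and its inverse have bounded eigenvalues, and left the general case open. Under this eigenvalue condition, an $\ell_k$ ball with $k<2$ is approximated by small models at a polynomial rate. One might therefore expect the same answer for all five GLMs.

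The answers are in fact different. Suppose that uniform consistency is required for every polynomially growing $K$, with a prior that does not depend on the design. Then the critical value of $k$ is $4/3$ for exponential regression and $1$ for Poisson regression, whereas every $k<2$ is allowed in the other three models. Beyond the critical values *every* such prior fails, although the model is correctly specified and consistent estimators exist.

EXAMPLE. Let $y|x$ be exponential with mean $e^{x^T\beta^*}$, let $K=n^2$, and let $|\beta_j^*|=j^{-2/3}$. There is an estimator that converges at a polynomial rate for all signs of the coefficients and all bounded, well-conditioned designs. Now take any sequence of priors. Corollary 1 gives one fixed sequence of signs, and a sequence of such designs, for which the posterior probability of a fixed Hellinger neighborhood of the truth tends to zero along a subsequence. In these designs the covariates are independent random signs, except on an event of probability $(\ln n)/n$.

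Informally, a prior cannot anticipate the signs of a very large number of tiny coefficients. These coefficients are negligible at a typical $x$, but they add up at a rare $x$ that is aligned with them. Under a log link, a poor fit at such a point is extremely costly. The posterior reduces this cost by distorting coefficients that matter for all the other observations.

Much of the subsequent Bayesian theory for GLMs concerns exactly sparse coefficients; see Jeong and Ghosal [11], Lee, Chae and Martin [13] and Li and Lu [14]. Guha and Pati [10] treat clipped GLMs. Wakayama [20] allows nonsparse coefficients, with a bounded link in the Poisson case. For linear regression, the minimax rates on $\ell_q$ balls with $q\le1$ are known [16], and suitable posteriors attain optimal rates under approximate sparsity [6]. We know of no earlier answer to Jiang's question for the models with log link.

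The classical examples of posterior inconsistency concern particular priors [3, 5] or misspecified models [9]. Closest to our lower bounds are the examples of Robins and Ritov [19] and of Ritov, Bickel, Gamst and Kleijn [18]. The idea that small coordinatewise biases of any prior can be made to accumulate appears in [18], for linear functionals and for stopping rules. Here the data are i.i.d., the loss is the Hellinger distance itself, and the successful estimator uses no knowledge of the design.

Sections 2 and 3 describe the framework and the priors. The results are stated in Sections 4 and 5 and proved in Section 6.

**2. Notation and framework.** Fix $k\in(1,2)$ and $\alpha\ge1$. Put $k'=k/(k-1)>2$ and $K=\lceil n^\alpha\rceil$. The true coefficient vector belongs to
$$\mathcal B=\{\beta\in\mathbb R^K:\|\beta\|_k\le1\}.$$
The *design* $\nu$, which is the distribution of $x$, belongs to the class $\mathcal V$ of distributions on $[-1,1]^K$ for which all eigenvalues of $Exx^T$ lie in $[1/2,2]$.

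The data $D^n=(x^{(i)},y^{(i)})_{i=1}^n$ are i.i.d., and $y|x$ has density $f(y,x^T\beta^*)$. In exponential and Poisson regression, $f(\cdot,h)$ has mean $e^h$. In normal regression it has mean $h$ and known variance. Logistic and probit regression have their usual meaning.

Let $H(h,h')^2=\int\{f(y,h)^{1/2}-f(y,h')^{1/2}\}^2$. The Hellinger distance between two fitted densities is given by
$$d(\beta,\beta')^2=E_xH(x^T\beta,x^T\beta')^2.$$

A *prior* $\pi_n$ is any probability measure on $\mathbb R^K$. It may depend on $n$, $k$, $\alpha$ and the choice of GLM, but not on $\nu$ or $D^n$. It need not be supported on $\mathcal B$. A sequence of priors *attains* $\varepsilon_n^2$ if, for some $C$,
$$\sup_{\beta^*\in\mathcal B,\ \nu\in\mathcal V}E^*\pi_n[d(\beta,\beta^*)>C\varepsilon_n|D^n]\to0.$$
We call $\varepsilon_n^2$ a *lower bound for all priors* if there is $c>0$ such that every sequence of priors satisfies
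$$\inf_{\beta^*\in\mathcal B,\ \nu\in\mathcal V}E^*\pi_n[d(\beta,\beta^*)\le c\varepsilon_n|D^n]\to0.\tag{1}$$
A sequence of priors is *inconsistent* if (1) holds with $\varepsilon_n=1$ and some $c>0$.

The Euclidean norm is $\|\cdot\|$, and $e_j$ is a coordinate vector. We write $a_n\prec b_n$ if $a_n/b_n\to0$. The positive constants $c,C$ may change from line to line and may depend on $k$, $\alpha$ and the GLM.

**3. Prior specifications.** The lower bounds hold for arbitrary priors. Two specific priors suffice for the upper bounds.

The *selection prior of size $r$* includes each variable independently with probability $r/K$, conditionally on at most $r$ variables being included. The included coefficients are independent $N(0,1)$. This is the prior of [12], Section 3, with $r_n=\bar r_n=r$ and $V_\gamma=I$.

Let $\Theta_r$ be the set of vectors in $\mathcal B$ with at most $r$ nonzero entries, all of them multiples of $1/n$. When $\alpha<2/k$, put
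$$\theta=(2/k-\alpha)/5,\qquad \sigma^2=n^{-\alpha-4\theta},\qquad r=\lceil\sigma^{-k}\rceil.\tag{2}$$
The *smoothed prior* is the law of $b+v$, where $b$ is uniform on $\Theta_r$ and $v\sim N(0,\sigma^2I_K)$ is independent of $b$. As in George and McCulloch [7], the unselected coefficients are small but not zero.

**4. Convergence results for GLM.** We begin with a benchmark, which follows from standard methods.

THEOREM 1. (i) *There is an estimator $\hat\beta$, not depending on $\nu$, such that uniformly over $\mathcal B\times\mathcal V$,*
$$E^*d(\hat\beta,\beta^*)^2\le\begin{cases}Cn^{k/2-1}\ln n&\text{for normal, logistic, probit and exponential regression,}\\ C(\ln n)^{-k'}&\text{for Poisson regression.}\end{cases}$$

(ii) *For normal, logistic and probit regression, the selection prior of size $\lceil n^{k/2}\rceil$ attains $n^{k/2-1}\ln n$.*

The next two theorems are the main results.

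THEOREM 2 (Exponential regression). *Let*
$$\kappa=\frac12-\min\left\{\frac{\alpha}{k'},\ \frac{k-1}{2-k}\right\}.$$

(i) *The sequence $\min\{1,n^{-\kappa}(\ln n)^{-2k/(2-k)}\}$ is a lower bound for all priors. In particular, every sequence of priors is inconsistent if $k>4/3$ and $\alpha>k'/2$.*

(ii) *If $\kappa>0$, the selection prior of size $\lceil n^{1-\kappa}\rceil$ attains $n^{-\kappa}(\ln n)^2$.*

THEOREM 3 (Poisson regression).

(i) *For every $\alpha\ge1$, $(\ln n)^{-k'}$ is a lower bound for all priors, and it is the order of the minimax risk for the loss $d^2$. If $\alpha<2/k$, the smoothed prior attains it.*

(ii) *If $2/k<\alpha<k'/2$, then $(\ln n)^{1-k'}$ is a lower bound for all priors. It is attained by the selection prior of size $\lceil C_1n(\ln n)^{-k'}\rceil$, for any sufficiently large constant $C_1$.*

(iii) *If $\alpha\ge k'/2$, every sequence of priors is inconsistent.*

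(iv) *If $\alpha>2/k$, there is $c_1>0$ such that every sequence of priors supported on vectors with at most $c_1n(\ln n)^{-k'}$ nonzero entries is inconsistent.*

Since $1<2/k<k'/2$, each of the ranges in (i)–(iii) is nonempty.

The unfavorable $\beta^*$ in (1) may change with $n$. For exponential regression we also give a version with fixed coefficients.

COROLLARY 1. *Consider exponential regression with $K=n^2$, and let $1/2<a<3/4$. There is $c>0$ with the following property. For every sequence of priors there are signs $\zeta_1,\zeta_2,\ldots$ and designs $\nu_n\in\mathcal V$ such that, with $\beta_j^*=\zeta_jj^{-a}$,*
$$\liminf_{n\to\infty}E^*\pi_n[d(\beta,\beta^*)\le c|D^n]=0.$$

**5. Implications for variable selection.**

REMARK 1 (*Critical summability*). For exponential regression, $\kappa>0$ for all $\alpha$ when $k<4/3$, and $\kappa<0$ for large $\alpha$ when $k>4/3$. For Poisson regression, Theorem 3(iii) applies to every $k\in(1,2)$ once $\alpha$ is large. Thus no $\ell_k$ condition with $k>1$ can support a uniform consistency theorem that covers all five models and all polynomial dimensions, even with the added eigenvalue assumption.

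REMARK 2 (*The cost of using a posterior*). We always have $\kappa<1-k/2$, because $\alpha/k$ and $1/(2-k)$ both exceed $1/2$. In exponential regression, every prior therefore loses a power of $n$ against the estimator of Theorem 1. When $\kappa>0$, Jiang's prior with a suitable size loses no more than any other prior, up to logarithms.

REMARK 3 (*Model size*). For Poisson regression, condition (15) of [12] keeps the model size below $n^{1/4}$. By Theorem 3(iv), such priors are inconsistent when $K=n^2$, for every $k\in(1,2)$. In the range $2/k<\alpha<k'/2$, the order $n(\ln n)^{-k'}$ is the exact threshold for the model size. A small multiple of it forces inconsistency, and a large multiple gives the best rate available to any prior.

**6. Proofs.** Throughout, $n$ is large. "With high probability" (w.h.p.) means with probability tending to one, uniformly in the true parameter, the design and the prior under consideration.

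Put $h_i^*=x^{(i)T}\beta^*$, $\mu_i=e^{h_i^*}$, $\delta_i=x^{(i)T}(\beta-\beta^*)$ and $\phi(\delta)=e^\delta-1-\delta$. Let $\ell_i$ be the log likelihood ratio of $\beta$ to $\beta^*$ for observation $i$. In exponential regression,
$$\ell_i=-\delta_i-E_i(e^{-\delta_i}-1),\qquad H(h,h')^2=2-\frac{2}{\cosh\{(h-h')/2\}},\tag{3}$$
where the $E_i=y^{(i)}/\mu_i$ are standard exponential. In Poisson regression, with $\xi_i=y^{(i)}-\mu_i$,
$$\ell_i=\xi_i\delta_i-\mu_i\phi(\delta_i),\qquad H(h,h')^2=2-2\exp\{-(e^{h/2}-e^{h'/2})^2/2\}.\tag{4}$$

We have $\phi(\delta)\ge\min\{\delta^2,|\delta|\}/3$ for all $\delta$, and $\phi(\delta)\le\delta^2$ for $|\delta|\le1$. The convex conjugate of $\phi$ is $(1+v)\ln(1+v)-v\le v^2$ for $v\ge-1$. Hence, for $b>0$,
$$|v\delta|\le b\,\phi(\delta)+v^2/b\qquad\text{whenever }|v|\le b.\tag{5}$$

All lower bounds use designs of the form
$$\nu=(1-q)\nu_0+q\nu_1.\tag{6}$$
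Here $\nu_0$ is uniform on $\{-1,1\}^K$, $q\le1/2$, and $\nu_1$ is supported on points of $[-1,1]^K$ with $q\|x\|^2\le1$. Such a design belongs to $\mathcal V$. We call an observation *ordinary* or *special* according as it is drawn from $\nu_0$ or $\nu_1$. The corresponding sums of the $\ell_i$ are $\ell_{\rm or}$ and $\ell_{\rm sp}$.

The first proposition is a variant of the usual comparison between the numerator and denominator of a posterior probability [4, 8].

PROPOSITION 1. *Consider exponential or Poisson regression with design (6) and $\|\beta^*\|\le L$, where $L\ge1$ is fixed. There are constants $c,C_0>0$, depending only on $L$, with the following properties.*

(i) *For all $\beta$, $d(\beta,\beta^*)\ge c\min\{1,\|\beta-\beta^*\|\}$.*

(ii) *Let $\pi(B)>0$, let $\Psi$ be a nonrandom bounded function on $B$, and let $Q$ be the probability measure proportional to $e^{-\Psi}1_B\,\pi$. Let $U,W\subset B$ be nonrandom, with $Q(W)>0$, and write $Q_W=Q(\cdot|W)$. Suppose that $\|\beta-\beta^*\|\le\tau\le3L$ on $W$, where $n\tau^2\to\infty$. If $F=\ell_{\rm sp}+\Psi$ satisfies w.h.p.*
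$$\ln\int_Ue^F\,dQ\le\ln Q(W)+\int F\,dQ_W-C_0n\tau^2,\tag{7}$$
*then $E^*\pi[U|D^n]\to0$.*

PROOF. Under $\nu_0$, the Paley–Zygmund inequality gives $|x^Tv|\ge\|v\|/2$ with probability at least $3/16$. Chebyshev's inequality gives $|x^T\beta^*|>4L$ with probability at most $1/16$. By (3) and (4), $H(h,h^*)\ge c\min\{1,|h-h^*|\}$ when $|h^*|\le4L$. This proves (i).

Linear forms are sub-Gaussian under $\nu_0$. So, for an ordinary observation and $\|\beta-\beta^*\|\le3L$, (3) and (4) give
$$|E^*\ell_i|+E^*\ell_i^2\le C\|\beta-\beta^*\|^2.\tag{8}$$
By Chebyshev's inequality, $\int\ell_{\rm or}\,dQ_W\ge-2Cn\tau^2$ w.h.p. Jensen's inequality then gives
$$\ln\int_We^{\ell_{\rm or}+F}dQ\ge\ln Q(W)+\int F\,dQ_W-2Cn\tau^2.$$
Given the special observations, $e^{\ell_{\rm or}}$ has mean one. Markov's inequality therefore gives $\int_Ue^{\ell_{\rm or}+F}dQ\le e^{n\tau^2}\int_Ue^FdQ$ w.h.p. The posterior probability of $U$ is at most the ratio of the integrals of $e^{\ell_{\rm or}+F}$ over $U$ and over $W$. Take $C_0=2C+2$. □

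In each application, $U\subset B$ is a Euclidean ball centered at $\beta^*$, and part (i) converts the conclusion to Hellinger distance. We always assume $\pi(B)>0$, since otherwise $U$ has posterior probability zero.

PROOF OF THEOREM 2(i). Put
$$m=\left\lfloor\min\{K/2,(n/\ln^4n)^{k/(2-k)}\}\right\rfloor,\qquad R=m^{1/k'}/2,$$
$$J=\left\lceil\max\{2^{k'},\sqrt n(\ln n)^2/R\}\right\rceil,\qquad\rho=J^{-1/2}.$$
Then $4\le J\le\sqrt n$, and $\rho^2$ is at least a constant times the asserted lower bound.

Let $\mathbf 1_J$ be the indicator vector of the first $J$ coordinates, and write $s=\mathbf 1_J^T\beta$. Take $B=\{\|\beta\|\le2\rho\}$ and $\Psi=0$, so that $|s|\le2$ on $B$. Reversing the signs of the first $J$ variables if necessary, assume $Q(s\ge0)\ge1/2$.

*Choosing the signs.* Let $t=1+\ln(n\rho^2)\le\ln n$. For a vector $\zeta$ of signs on the next $m$ coordinates, write $z=(t/R)\zeta^T\beta$. If the signs are independent and uniform, Hoeffding's inequality bounds the mean of $Q(|z|>1/4)$ by $2\exp\{-R^2/(128t^2\rho^2)\}$. Since $R^2\ge n\rho^4\ln^4n$, we can fix $\zeta$ such that
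$$Q(|z|>1/4)\le2\exp\{-n\rho^2(\ln n)^2/128\}.\tag{9}$$

*The truth and the design.* Take
$$\beta^*=-\mathbf 1_J/J+\tfrac12m^{-1/k}\zeta.$$
Each term has $\ell_k$ norm at most $1/2$, so $\beta^*\in\mathcal B$. The first term has Euclidean norm $\rho$. The second has norm $o(\rho)$, because $m\to\infty$ and $m^{1/k}$ exceeds $\sqrt n$ by a power of $n$. Hence $U=\{\|\beta-\beta^*\|\le\rho/4\}$ lies in $B$, and $s\le-3/4$ on $U$.

Let $q=(\ln n)/n$, and let $\nu_1$ be the point mass at $x=\mathbf 1_J+(t/R)\zeta$. This is allowed in (6), since $t\le R$ and
$$q\|x\|^2=q(J+4t^2m^{2/k-1})\to0.$$
At this point $x^T\beta=s+z$ and $e^{x^T\beta^*}=n\rho^2$.

*Checking (7).* Let $N$ be the number of special observations and $S$ the sum of their $E_i$. Both lie in $[\frac12\ln n,2\ln n]$ w.h.p. Put $\Gamma=Sn\rho^2$, so that $N\prec\Gamma$ and $n\rho^2\prec\Gamma$. After dropping a term free of $\beta$, which does not affect (7),
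$$F=-N(s+z)-\Gamma e^{-(s+z)}.$$
This is nonpositive everywhere, because $\Gamma\ge N$. On $U\cap\{|z|\le1/4\}$ it is at most $3N-e^{1/2}\Gamma$. Together with (9), this gives
$$\int_Ue^FdQ\le\exp(3N-e^{1/2}\Gamma)+e^{-2\Gamma}.$$
Let $W=B\cap\{s\ge0,|z|\le1/4\}$. Then $Q(W)\ge1/3$, and $F\ge-3N-e^{1/4}\Gamma$ on $W$. So (7) holds with $\tau=4\rho$. □

PROOF OF COROLLARY 1. Let $L^2=\sum_{j\ge1}j^{-2a}$, and let $Q_n$ be $\pi_n$ conditioned on $B=\{\|\beta\|\le L+1\}$. Reversing the sign of the first variable if necessary, assume $Q_n(\beta_1\ge0)\ge1/2$ for infinitely many $n$, and set $\zeta_1=-1$.

Put $R=\sum_{j=2}^Kj^{-a}\asymp n^{2-2a}$, $t=1+\ln n$ and $q=(\ln n)/n$. The special point is $x=e_1+(t/R)\sum_{j=2}^K\zeta_je_j$. It satisfies $q\|x\|^2=O(n^{4a-3}\ln^3n)\to0$ and $e^{x^T\beta^*}=n$.

Write $s=\beta_1$ and $z=x^T\beta-s$. For independent uniform signs $\zeta_2,\zeta_3,\ldots$, the mean of $Q_n(|z|>1/4)$ is at most $2\exp(-cn^{4-4a}/\ln^2n)$. Since $4-4a>1$, Markov's inequality and the Borel–Cantelli lemma provide one sign sequence with $Q_n(|z|>1/4)\le\exp(-n\ln^2n)$ for all large $n$.

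Along the chosen subsequence, the last step of the preceding proof now applies. Use $U=\{\|\beta-\beta^*\|\le1/4\}$, $\Gamma=Sn$ and $\tau=3L$, and replace $3N$ by $(L+2)N$. □

PROOF OF THE LOWER BOUNDS IN THEOREM 3(ii)–(iv). A block of coefficients will produce very large counts, which measure linear forms of $\beta$ almost exactly. An arbitrary prior may resist fitting counts of that size, so there will be two cases.

*Step 1: notation.* Put
$$A=2\alpha+7,\quad t_0=2\ln n,\quad t_1=A\ln n,\quad J=\lceil(8t_1)^{k'}\rceil,\quad M=n/(2J).$$
Define $m$ and $\Gamma$ according to the assertion being proved:

- For (iii), $m=1$ and $\Gamma=n/200$.
- For (ii), $m=\lfloor M/32\rfloor$ and $\Gamma=(\alpha-2/k)(m\ln n)/3$.
- For (iv), $m=\lfloor M/32\rfloor$ and $\Gamma=n$. Choose $c_1$ so that the prior allows at most $m/2$ nonzero entries.

In each case $M\prec\Gamma\le n$. Let $\rho^2=c_2\Gamma/n$, where $c_2\le1/64$ is a small constant chosen at the end. Then $\rho^2$ has the order of the asserted lower bound. Both $J$ and $1/\rho$ are bounded by powers of $\ln n$.

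Label the coordinates $0,1,\ldots,K-1$. Let $\mathbf 1_J$ indicate coordinates $1,\ldots,J$, and call the $K'=K-J-1$ later coordinates *free*. Write $s=\mathbf 1_J^T\beta$ and take
$$B=\{\beta:|s|\le\sqrt J,\ \|\beta-s\mathbf 1_J/J\|\le2\rho\}.$$
By a change of signs, assume $\pi(s\le0|B)\ge1/2$. The truth will have the form
$$\beta^*=s^*\mathbf 1_J/J+\beta_0^*e_0+u,\tag{10}$$
where $0\le s^*\le2t_1$, $|\beta_0^*|=\rho$, and $u$ is supported on the free coordinates with $\|u\|_k\le1/2$ and $\|u\|\le\rho/2$. Since $\sqrt J\ge J^{1/k'}\ge8t_1$, we have $\beta^*\in\mathcal B$ and $U=\{\|\beta-\beta^*\|\le\rho/4\}\subset B$.

*Step 2: a competing set.* Let $\Lambda_0=n^{5/2}$, $\omega=n^{12/5}$ and $s_-=\min\{s-t_0,0\}$. Define $Q$ as in Proposition 1, with
$$\Psi(s)=\Lambda_0\phi(s_-)-\omega s+n^3(s-t_1)_+.$$
This function has Lipschitz constant at most $2n^3$. On $B\cap\{s\le0\}$ it is $o(n^3)$, and on $B\cap\{s>t_1+1\}$ it is at least $n^3/2$. Hence $Q(s>t_1+1)\to0$.

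Divide the remaining range of $(s,\beta_0)$ into rectangles with sides at most $n^{-A}$. One of them defines a set $W\subset B$ with $Q(W)\ge n^{-3A}$. Let $(\bar s,\bar\beta_0)$ be the value of $(s,\beta_0)$ at a point of $W$. Choose $\beta_0^*=\pm\rho$ with $\beta_0^*\bar\beta_0\le0$, and put
$$\Delta=\beta_0^*-\bar\beta_0,\qquad g=(\beta_0-\bar\beta_0)/\Delta.$$
Then $|\Delta|\ge\rho$, and
$$|g|\le4\ \text{ on }B,\qquad 3/4\le g\le5/4\ \text{ on }U,\qquad|g|\le n^{-A}/\rho\ \text{ on }W.$$

*Step 3: the case $\bar s\le t_1-1$.* Let $t=\max\{\bar s,t_0\}$. In (10), take $s^*=t+\rho$ and $u=0$. Let $\nu_1$ be the point mass at $x=\mathbf 1_J-(\rho/\Delta)e_0$. At this point,
$$\delta=x^T(\beta-\beta^*)=s-t-\rho g,$$
and $h^*=x^T\beta^*$ is within $2\rho$ of $t$. Choose $q\asymp n^{-1/2}$ so that $nqe^{h^*}=\Lambda$, where $\Lambda=\sqrt n\,e^t\ge\Lambda_0$.

By (4), $\ell_{\rm sp}=\xi\delta-\hat\Lambda\phi(\delta)$, where $\xi$ and $\hat\Lambda$ are the sums of the special $\xi_i$ and $\mu_i$. Put $\chi=n^{-1/5}$. Chebyshev's inequality gives $|\hat\Lambda/\Lambda-1|\le\chi/2$ and $\xi^2\le\Lambda\ln n$ w.h.p. Applying (5) with $b=\chi\Lambda/2$, we obtain
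$$|\ell_{\rm sp}+\Lambda\phi(\delta)|\le\chi\Lambda\phi(\delta)+n\qquad\text{for all }\beta.\tag{11}$$

On $W$, $\delta$ is within $2n^{-A}$ of $\bar s-t\le0$. Also $\Lambda\le n^{A+1/2}$ and $\Lambda\phi(\bar s-t)=\Lambda_0\phi(\bar s_-)$. Therefore
$$F\ge-\omega\bar s-\chi\Lambda_0\phi(\bar s-t)-2n\ge-\omega t-2n\qquad\text{on }W.$$
The last inequality uses $\phi(\bar s-t)\le t-\bar s$ and $\chi\Lambda_0\le\omega$.

We claim that $F\le-\omega(t+\rho/2)+n$ on $U$. There are three ranges of $s$.

(a) If $t+\rho/2\le s\le t_1$, then $\Psi=-\omega s$, and $\ell_{\rm sp}\le n$ by (11).

(b) If $s>t_1$, then $\delta\ge s-t-1/4\ge3/4$. Hence $\Lambda\phi(\delta)\ge c\sqrt n\,e^s\ge2n^3(s-t_1)$, and (11) again gives $F\le-\omega s+n$.

(c) If $s<t+\rho/2$, then $\delta\le s_--\rho/4$. Convexity gives $\phi(\delta)\ge\phi(s_-)+\phi(-\rho/4)$. Since $\phi(s_-)\le2\sqrt J$,
$$F\le2\chi\Lambda_0\sqrt J-(1-\chi)\Lambda_0\phi(-\rho/4)+\omega\sqrt J+n\le-c\Lambda_0\rho^2,$$
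which is smaller than $-\omega(t+\rho/2)$.

The claim follows. Since $n\prec\omega\rho$, (7) holds with $\tau=3$.

*Step 4: linear forms that the prior does not anticipate.* For the remaining case we need vectors $u,w_1,\ldots,w_m$ supported on the free coordinates. The vector $u$ must be as in (10), and we require $w_j^Tu=1$ and $\|w_j\|\le2K$. Writing $S(\beta)=\{j:w_j^T\beta>1/4\}$, we also require
$$\frac1m\sum_{j=1}^m\int(w_j^T\beta)^2dQ_W=o(1),\qquad Q(|S(\beta)|>m/2)\le e^{-\Gamma}.\tag{12}$$
We choose the vectors at random. By Markov's inequality, some outcome makes both quantities in (12) at most three times their means. Recall that the free part of every $\beta\in B$ has norm at most one.

For (iii), let $\zeta$ consist of independent uniform signs on all free coordinates. Put $u=\frac12K'^{-1/k}\zeta$ and $w_1=\zeta/R$, where $R=K'^{1/k'}/2$. The two means are at most $R^{-2}$ and $e^{-R^2/32}$. Since $R^2\ge(1-o(1))n/4$, (12) follows.

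For (ii) and (iv), sample free coordinates $i_1,\ldots,i_m$ without replacement. Put $u=\frac12m^{-1/k}\sum_je_{i_j}$ and $w_j=2m^{1/k}e_{i_j}$. The first mean is at most $4m^{2/k}/K'=o(1)$. For a given $\beta\in B$, at most $64m^{2/k}$ free coordinates exceed $m^{-1/k}/8$, and they form a fraction at most $n^{2/k-\alpha}$ of all free coordinates. The second mean is therefore at most $2^mn^{-(\alpha-2/k)m/2}$. This proves (12) for (ii). For (iv), the second quantity in (12) is zero.

In both constructions $\|u\|_k=1/2$, and $\|u\|$ is polynomially small, as required.

*Step 5: the case $|\bar s-t_1|\le1$.* In (10), take $s^*=\bar s$ and the vector $u$ of Step 4. Let $q=M/n$, and define $\eta>0$ by $Me^{\bar s}\eta^2=\Gamma$. The choice of $A$ gives $K\eta=o(n^{-3})$. Let $\nu_1$ be the law of
$$x=\mathbf 1_J+\zeta\eta(w_j-e_0/\Delta),$$
where $j\in\{1,\ldots,m\}$ and $\zeta\in\{-1,1\}$ are independent and uniform. This design satisfies (6). For a special observation with labels $(j_i,\zeta_i)$, we have $\mu_i=(1+o(1))e^{\bar s}\ge n^8$ and
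$$\delta_i=s-\bar s+\zeta_i\eta(w_{j_i}^T\beta-g).\tag{13}$$
In particular, $|\delta_i-(s-\bar s)|\le n^{-3}$ on $B$.

Write $\Phi=\sum_{\rm sp}\mu_i\phi(\delta_i)$. The sum $\sum_{\rm sp}\xi_i^2/\mu_i$ has mean $M$ and variance at most $4M$, so it is at most $2M$ w.h.p. This implies $|\xi_i|\le\mu_i/2$ for every special $i$, and (5) gives
$$-\tfrac32\Phi-4M\le\ell_{\rm sp}\le-\tfrac12\Phi+4M.\tag{14}$$
Applying (5) to any one special observation also gives, on $B$,
$$\Psi(s)-\Psi(\bar s)\le2n^3|\delta_i|+2\le\tfrac14\mu_i\phi(\delta_i)+3.$$
Consequently,
$$F\le\Psi(\bar s)-\Phi/4+5M\qquad\text{on }B.\tag{15}$$

Fix a sign and a set $S\subset\{1,\ldots,m\}$ with $|S|\le m/2$. The number of special observations with that sign and with $j_i\notin S$ is binomial, with mean at least $M/4$. By Chernoff's inequality, all these counts are at least $M/8$, except with probability at most $2^{m+1}e^{-M/32}\to0$.

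Now let $\beta\in U$ with $|S(\beta)|\le m/2$. If $j_i\notin S(\beta)$, then $w_{j_i}^T\beta-g\le-1/2$. For one of the two values of $\zeta_i$, the two terms in (13) have the same sign, and then $|\delta_i|\ge\eta/2$. Hence
$$\Phi\ge(1-o(1))\frac M8e^{\bar s}\frac{\eta^2}8\ge\Gamma/70.$$
The rest of $U$ has $Q$-measure at most $e^{-\Gamma}$. By (15) and $M\prec\Gamma$,
$$\ln\int_Ue^FdQ\le\Psi(\bar s)-\Gamma/300.$$

On $W$, (13) gives $\phi(\delta_i)\le Cn^{-2A}+2\eta^2(w_{j_i}^T\beta)^2$. By (12), $E^*\int\Phi\,dQ_W=o(\Gamma)$. Markov's inequality and (14) now show that, w.h.p.,
$$\ln Q(W)+\int F\,dQ_W\ge\Psi(\bar s)-\Gamma/600.$$
Finally, $W$ lies within distance $\tau=4\rho$ of $\beta^*$. So (7) holds if $16C_0c_2\le1/600$. □

PROOF OF THE LOWER BOUND IN THEOREM 3(i). Put $m=\lfloor n/2\rfloor$, $t=3\ln n$, $J=\lceil(2t)^{k'}\rceil$ and $q=1/(2J)$. Consider
$$\beta^\zeta=t\mathbf 1_J/J+\tfrac12m^{-1/k}\zeta\in\mathcal B,$$
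where $\zeta$ is a sign vector on $m$ further coordinates. Let $\nu_1$ be the law of $\mathbf 1_J+e_j$, with $j$ uniform among those coordinates.

By the Varshamov–Gilbert bound, there are at least $e^{m/8}$ sign vectors with pairwise Hamming distances at least $m/4$. Since $e^{t/2}m^{-1/k}\to\infty$, (4) shows that the corresponding parameters have pairwise $d^2\ge q/4$.

Draw $\zeta$ uniformly from this set. A special observation depends on only one sign, so it carries information at most $\ln2$ about $\zeta$. An ordinary observation carries at most $Cm^{1-2/k}$, by (8). The mutual information between $\zeta$ and $D^n$ is thus $o(n)$.

By Fano's inequality, any randomized estimator falls within distance $\sqrt q/5$ of the truth with average probability tending to zero. A draw from the posterior is such an estimator. Together with Theorem 1(i), this also gives the order of the minimax risk. □

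We turn to the upper bounds. Let $\beta_{[r]}$ retain the $r$ entries of $\beta$ that are largest in absolute value. For $\beta\in\mathcal B$ and $\nu\in\mathcal V$,
$$\|\beta-\beta_{[r]}\|^2\le r^{1-2/k},\qquad E_x|x^T\beta|^{k'}\le2.\tag{16}$$
The first bound holds because the discarded entries are at most $r^{-1/k}$ in absolute value. The second follows by Riesz–Thorin interpolation, since $\beta\mapsto x^T\beta$ has norm at most $1$ from $\ell_1$ to $L_\infty(\nu)$ and at most $\sqrt2$ from $\ell_2$ to $L_2(\nu)$. Rounding toward zero shows that, for $r\le n$,
$$\min_{b\in\Theta_r}\|b-\beta^*\|^2\le2r^{1-2/k},\qquad\ln|\Theta_r|\le Cr\ln n.\tag{17}$$
In the four models other than Poisson, the Fisher information for $h$ is bounded. For these models, $d(\beta,\beta')\le C\|\beta-\beta'\|$.

PROOF OF THEOREM 1(i). The $\rho$-estimator of Baraud and Birgé [2] on a finite set $\Theta$ is computed from the likelihood ratios of the individual observations, so it does not involve $\nu$. It satisfies
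$$E^*d(\hat\beta,\beta^*)^2\le C\Big\{\min_{b\in\Theta}d(b,\beta^*)^2+n^{-1}\ln(2|\Theta|)\Big\}.$$
Take $\Theta=\Theta_r$ with $r=\lceil n^{k/2}\rceil$. By (17), this proves the assertion for the four models other than Poisson.

For Poisson regression, (4) gives $H(h,h^*)^2\le2e^t(h-h^*)^2$ when $t\ge0$ and $h^*\le t$. By (16), $d(b,\beta^*)^2\le4t^{-k'}+4e^t\|b-\beta^*\|^2$. Choose $t=\frac12(1-k/2)\ln n$. □

The posterior upper bounds treat large Poisson counts separately. In the Poisson model, given $\theta>0$, put
$$t=\theta\ln n,\qquad O=\{i:h_i^*>t\}.$$
By (16) and Chebyshev's inequality, w.h.p.
$$|O|\le4nt^{-k'},\qquad\sum_{i\in O}h_i^*\le3nt^{1-k'},\qquad\sum_{i\in O}\xi_i^2/\mu_i\le4nt^{-k'}.\tag{18}$$
In the other models, put $\theta=1$ and $O=\varnothing$. Write $\ell_O=\sum_{i\in O}\ell_i$, $\ell=\sum_{i\le n}\ell_i$ and $Z=\int e^\ell d\pi$.

PROPOSITION 2. *Let $\varepsilon_n\to0$ and $n\varepsilon_n^2\to\infty$. In the Poisson model assume also $\varepsilon_n^2\ge(\ln n)^{-k'}$. Suppose that a nonrandom set $\mathcal F$ is covered by $\exp(Cn\varepsilon_n^2)$ Euclidean balls of radius $n^{-\theta}$, and that w.h.p.*
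$$\int e^{\ell_O}d\pi\le e^{Cn\varepsilon_n^2}Z,\qquad\int_{\mathcal F^c}e^{\ell_O}d\pi\le e^{-n/2}Z.\tag{19}$$
*Then $\pi$ attains $\varepsilon_n^2$.*

PROOF. We adapt the testing argument of Ghosal, Ghosh and van der Vaart [8]. Condition on $O$ and on its observations. W.h.p. at least $n/2$ observations remain, and they are i.i.d.

In the Poisson model their design is $\nu(\cdot|x^T\beta^*\le t)$. For testing purposes, replace $y$ by $\min\{y,T\}$, where $T=\lceil2n^\theta\rceil$. Let $\bar H$ and $\bar d$ be the resulting Hellinger distances. Poisson tail bounds give
$$\bar H(h,h')\le\sqrt T|h-h'|+Ce^{-cT},\qquad\bar H(h,h^*)^2\ge H(h,h^*)^2-Ce^{-cT}\quad(h^*\le t).$$
For the first inequality, use (4) below $\ln(2T)$, and note that above $\ln(2T)$ the censored law is exponentially close to a point mass. For the second, censoring increases the Hellinger affinity by at most $P_{h^*}(y\ge T)^{1/2}$.

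It follows, using (16), that each covering ball has $\bar d$-diameter $o(\varepsilon_n)$ and that $\bar d(\beta,\beta^*)^2\ge d(\beta,\beta^*)^2-C\varepsilon_n^2$. Both statements hold in the other models with $\bar d=d$.

If two densities have Hellinger distance $D$, then $N$ observations allow a test of the first against the ball of radius $D/2$ around the second, with both errors at most $e^{-ND^2/8}$; see [8], Section 7. Apply this to each covering ball that meets
$$\mathcal A=\mathcal F\cap\{d(\beta,\beta^*)>C_2\varepsilon_n\},$$
and take the maximum of the tests. For large $C_2$, this gives a test $\psi$ of $\beta^*$ against $\mathcal A$ with both errors at most $\exp(-cC_2^2n\varepsilon_n^2)$.

Thus $\psi=0$ w.h.p. The conditional Markov inequality gives, w.h.p.,
$$\int_{\mathcal A}e^\ell d\pi\le e^{-cC_2^2n\varepsilon_n^2/2}\int e^{\ell_O}d\pi,\qquad\int_{\mathcal F^c}e^\ell d\pi\le n\int_{\mathcal F^c}e^{\ell_O}d\pi.$$
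Divide by $Z$, use (19), and take $C_2$ large. □

To bound $Z$ from below, condition on the covariates. Put $a_i=\mu_i$ in the Poisson model and $a_i=1$ otherwise. Let $\mathcal N$ be a set, possibly depending on the covariates, on which
$$\sum_ia_i\delta_i^2\le Cn\varepsilon_n^2\quad\text{and, for the two log link models,}\quad\max_i|\delta_i|\le1.\tag{20}$$
Then w.h.p.
$$Z\ge e^{-C'n\varepsilon_n^2}\pi(\mathcal N).\tag{21}$$
Indeed, for the log link models, (3) and (4) show that $\int\ell\,d\pi(\cdot|\mathcal N)$ has conditional mean at least $-Cn\varepsilon_n^2$ and variance $O(n\varepsilon_n^2)$. Jensen's and Chebyshev's inequalities give (21). In the other three models, $\partial_h^2\ln f$ is bounded. Hence $\ell_i\ge S_i\delta_i-C\delta_i^2$, where the scores $S_i$ are centered and have bounded variance, and the same argument applies.

We use three classical facts [1] about $G=N(0,\sigma^2I)$ and a symmetric convex set $V$.

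- (G1) $G(V+b)\ge e^{-\|b\|^2/(2\sigma^2)}G(V)$.
- (G2) $G(V\cap S)\ge G(V)G(S)$ for every symmetric slab $S$ (Khatri–Šidák).
- (G3) $G(V+b)\le G(V)$, and the same holds for every centered Gaussian law (Anderson).

We also need sparse approximations that are exact at the observations in $O$. Sparsification by repeated partial coloring is a known method; see, for example, Reis and Rothvoss [17].

LEMMA 1. *Let $x^{(1)},\ldots,x^{(n)}\in[-1,1]^K$, $O\subset\{1,\ldots,n\}$ and $r\ge32(|O|+2)$. For every $b\in\mathbb R^K$ there is $\tilde\beta$ with at most $r$ nonzero entries such that $\|\tilde\beta\|_1=\|b\|_1$, $x^{(i)T}\tilde\beta=x^{(i)T}b$ for $i\in O$, and*
$$\max_i|x^{(i)T}(\tilde\beta-b)|\le C\|b\|_1\sqrt{(\ln n)/r}.$$

PROOF. Theorem 4 of Lovett and Meka [15], with its tolerance sent to zero, gives the following. If $v_i\in\mathbb R^p$, $c_i\ge0$ and $\sum_ie^{-c_i^2/16}\le p/16$, then some $z\in[-1,1]^p$ has at least $p/2$ entries equal to $\pm1$ and satisfies $|v_i^Tz|\le c_i\|v_i\|$ for all $i$.

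Suppose $b$ has $D>r$ nonzero entries. Its $p=\lceil D/2\rceil$ smallest nonzero entries are at most $2\|b\|_1/D$ in absolute value. On these coordinates use the vectors $(x_j^{(i)}b_j)_j$, with $c_i=0$ for $i\in O$ and $c_i=4\sqrt{\ln n}$ otherwise. Add the vector $(|b_j|)_j$ with threshold zero. The condition holds because $|O|+2\le p/16$.

Replacing $z$ by $-z$ if necessary, assume that at least $p/4$ of its entries equal $-1$. Replace $b_j$ by $b_j(1+z_j)$ on the chosen coordinates. This preserves $\|b\|_1$ and the linear forms indexed by $O$, and it reduces the support size to at most $7D/8$. Every other linear form changes by at most $8\|b\|_1\sqrt{(\ln n)/D}$. Repeat until the support size is at most $r$, and sum the geometric series of errors. □

PROOF OF THE UPPER BOUNDS FOR THE SELECTION PRIOR. In each case $r\le n$ and $r\ln n\le Cn\varepsilon_n^2$. Let $\mathcal F$ consist of the vectors with at most $r$ nonzero entries, each at most $n$ in absolute value. It satisfies the covering condition of Proposition 2, and $\pi(\mathcal F^c)\le2re^{-n^2/2}$. Since $E^*e^{\ell_O}=1$, Markov's inequality shows that (19) follows once $Z\ge e^{-Cn\varepsilon_n^2}$ w.h.p.

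Given $\tilde\beta$ supported on a set $\gamma$ of $r$ coordinates, take $\mathcal N=\tilde\beta+V$, where
$$V=\{v\in\mathbb R^\gamma:\|v\|_\infty\le n^{-2},\ |x^{(i)T}v|\le\mu_i^{-1/2}\text{ for }i\in O\}.$$
On $V$, every $|x^{(i)T}v|$ is at most $1/n$. The model $\gamma$ has prior probability at least $(eK)^{-r}$. By (G1) and (G2),
$$-\ln\pi(\mathcal N)\le C(r+|O|)\ln n+\tfrac12\|\tilde\beta\|^2+\tfrac12\sum_{i\in O}h_i^*.\tag{22}$$
By (21), it remains to choose $\tilde\beta$ so that, w.h.p., (20) holds and (22) is $O(n\varepsilon_n^2)$.

*Theorem 1(ii).* Take $\tilde\beta=\beta^*_{[r]}$. By (16), the sum $\sum_i\{x^{(i)T}(\tilde\beta-\beta^*)\}^2$ has mean at most $2n^{k/2}\prec n\varepsilon_n^2$. Also $\|\tilde\beta\|\le1$. Both requirements follow.

*Theorem 2(ii).* Let $m=\min\{K,\lceil(n\ln n)^{k/(2-k)}\rceil\}$ and $b=\beta^*_{[m]}$. By (16), $\|b-\beta^*\|^2\le1/(n\ln n)$. Hence $\sum_i\{x^{(i)T}(b-\beta^*)\}^2\le1/4$ w.h.p. Since $\kappa>0$,
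$$\|b\|_1^2\le m^{2/k'}\le Cn^{1-2\kappa}\ln n.$$
Lemma 1 provides $\tilde\beta$ with $\max_i|x^{(i)T}(\tilde\beta-b)|\le C\varepsilon_n$ and $\|\tilde\beta\|^2\le\|b\|_1^2\prec n\varepsilon_n^2$. Both requirements follow.

*Theorem 3(ii).* Take $\theta=1/2-\alpha/k'>0$ and $C_1\ge200\theta^{-k'}$. Then $\|\beta^*\|_1\le K^{1/k'}\le2n^{1/2-\theta}$. By (18), Lemma 1 applies w.h.p. with $b=\beta^*$. On the resulting set $\mathcal N$, we have $|\delta_i|\le\mu_i^{-1/2}$ for $i\in O$, and $|\delta_i|\le n^{-\theta+o(1)}$ otherwise. Therefore
$$\sum_i\mu_i\delta_i^2\le|O|+n^{1-\theta+o(1)},$$
which gives (20). By (18) and $\|\tilde\beta\|^2\le4n^{1-2\theta}$, the bound (22) is $O\{n(\ln n)^{1-k'}\}$. □

PROOF OF THE UPPER BOUND IN THEOREM 3(i). Use the parameters (2), and put $\varepsilon_n^2=(\ln n)^{-k'}$ and $G=N(0,\sigma^2I_K)$. Here $r=\lceil n^{1-k\theta/2}\rceil$, so $r\ln n\prec n\varepsilon_n^2$. Let $\mathcal F$ be the union of the balls of radius $n^{-\theta}$ centered at the points of $\Theta_r$. Put
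$$V=\{v\in\mathbb R^K:|x^{(i)T}v|\le\mu_i^{-1/2}\text{ for }i\in O\}.$$
We show that the possibly tiny factor $G(V)$ occurs on both sides of (19).

*Bounding $Z$.* Let $V'$ be the subset of $V$ on which also $|x^{(i)T}v|\le n^{-\theta}$ for all $i\notin O$. Under $G$, each of these linear forms has variance at most $K\sigma^2\le2n^{-4\theta}$. So (G2) gives $G(V')\ge G(V)/2$.

On $\mathcal N=\beta^*+V'$ we have $|\delta_i|\le1$ and $\sum_i\mu_i\delta_i^2\le|O|+n^{1-\theta}$, so (20) holds w.h.p. By (17), some $b\in\Theta_r$ has $\|b-\beta^*\|^2\le2r\sigma^2$. Now (G1) and (21) give, w.h.p.,
$$Z\ge e^{-Cn\varepsilon_n^2}G(V).\tag{23}$$

*Bounding the integrals.* By Poisson tail bounds, w.h.p. $|\xi_i|\le\mu_i/2$ for all $i\in O$. Put $z_i=\sqrt{\mu_i}\,\delta_i$. By (5) and the lower bound on $\phi$,
$$\ell_i\le2\xi_i^2/\mu_i-\min\{z_i^2,|z_i|\}/6,\qquad i\in O.$$
Partition the space of $(z_i)_{i\in O}$ into cubes of side two. By (18), the suprema of $e^{\ell_O}$ over these cubes sum to at most
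$$C^{|O|}\exp\Big(2\sum_{i\in O}\xi_i^2/\mu_i\Big)\le e^{Cn\varepsilon_n^2}.$$
For any $b\in\Theta_r$ and $v\sim G$, (G3) shows that $\beta=b+v$ falls in a given cube with probability at most $G(V)$. Hence
$$\int e^{\ell_O}d\pi\le e^{Cn\varepsilon_n^2}G(V).$$

If $b+v\notin\mathcal F$, then $\|v\|>n^{-\theta}$. For such $v$, the ratio of the density of $G$ to that of $G'=N(0,2\sigma^2I_K)$ is at most
$$2^{K/2}\exp(-n^{\alpha+2\theta}/4)\le e^{-n}.$$
Repeating the argument with $G'$, and using $G'(V)\le G(V)$, gives
$$\int_{\mathcal F^c}e^{\ell_O}d\pi\le e^{-n+Cn\varepsilon_n^2}G(V).$$
Together with (23), these bounds prove (19). □

**7. Discussion.** With bounded covariates, an $\ell_1$ tail bound controls the omitted part of the linear predictor at every point. An $\ell_k$ bound, combined with an eigenvalue condition, controls it only on average. Average control suffices for estimation in Hellinger distance in all five models. Theorems 2 and 3 determine how much a posterior loses in the two models where a few observations can dominate the likelihood.

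The lower bounds are worst-case statements. The unfavorable design depends on $n$ and on the prior, and we do not claim that BVS fails for independent covariates. The bounds also do not cover priors built from the observed covariates, such as $g$-priors. It would be useful to know whether a simple prior of that kind recovers the rates of Theorem 1(i).

Two boundary cases remain open. For exponential regression with $\kappa=0$, Theorem 2 excludes every polynomial rate but does not decide consistency. For Poisson regression with $\alpha=2/k$, the proof for the selection prior still applies, so the best squared rate lies between $(\ln n)^{-k'}$ and $(\ln n)^{1-k'}$. We have not optimized the logarithmic factors in Theorem 2.
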